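\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title[Admissible weights for the Kawahara equation]{The admissible weights for the Kawahara equation on a bounded interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find all measurable weights $w$ on $(0,L)$ for which the linear Kawahara equation, with $u=u_x=0$ at both ends and $u_{xx}=0$ at $x=L$, is well posed in $L^2(w\,dx)$. The condition is that $w$ be almost increasing and that $w(x)((L-x)/x)^\theta$ be almost decreasing for some $\theta<7$. For $w=x^a(L-x)^{-b}$ this means $0\le a,b<7$. For the analogous problem of order $2m+1$, which includes the linear Korteweg--de Vries equation, $7$ is replaced by $2m+3$. When the order is at least five, the equation with nonlinearity $uu_x$ is globally well posed in every one of these spaces, for real data of any size. Finally, among these spaces, the Kawahara equation is locally exactly controllable by a force in $L^2(0,T;H^{-2})$ acting near the right endpoint precisely when $w\ge c/(L-x)$.
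\end{abstract}
\maketitle

\section{Introduction}
\subsection{Presentation of the problem}
The Kawahara equation \cite{Kawahara} is a fifth order model for long dispersive waves. On a bounded interval it is usually studied in the form
\begin{equation}\label{kaw}
\begin{cases}
u_t+u_x+u_{xxx}-u_{xxxxx}+uu_x=f&\text{in }(0,T)\times(0,L),\\
u(t,0)=u_x(t,0)=u(t,L)=u_x(t,L)=u_{xx}(t,L)=0&\text{in }(0,T),\\
u(0,x)=u_0(x)&\text{in }(0,L).
\end{cases}
\end{equation}
Both numerical analysis and control theory lead to state spaces whose weight vanishes or blows up at an endpoint. By a \emph{weight} we mean any measurable function $w:(0,L)\to(0,\infty)$. We write $L^2=L^2(0,L)$ and
\[
L^2_w=\Big\{u:\ \|u\|_w^2:=\int_0^L|u|^2w\,dx<\infty\Big\}.
\]
Capistrano-Filho and Gomes \cite{CG} studied \eqref{kaw} with the weights $x$ and $1/(L-x)$, each of which required its own argument. This suggests the following question.

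\medskip
\noindent\textit{For which weights $w$ is \eqref{kaw} well posed in $L^2_w$, and in which of these spaces is it exactly controllable?}
\medskip

We treat well-posedness for all odd orders at once. Fix an integer $m\ge1$ and real numbers $a_0,\dots,a_{m-1}$, and set
\[
n=2m+1,\qquad P(\mu)=(-1)^m\mu^{n}+\sum_{j=0}^{m-1}a_j\mu^{2j+1},\qquad \cA=P(\partial_x).
\]
Let $A$ be the operator $\cA$ in $L^2$ with domain
\[
D(A)=\{u\in H^n(0,L):\ u^{(j)}(0)=0\text{ for }j<m,\ \ u^{(j)}(L)=0\text{ for }j\le m\}.
\]
It generates a contraction semigroup $S(t)$. The linear part of \eqref{kaw} is the case $m=2$, $a_0=a_1=-1$, and the linear Korteweg--de Vries (KdV) equation is the case $m=1$. We call a weight \emph{admissible} if there are $T,M>0$ such that
\begin{equation}\label{adm}
\|S(t)u_0\|_w\le M\|u_0\|_w\qquad\text{for all }0\le t\le T\text{ and }u_0\in L^2\cap L^2_w .
\end{equation}

\subsection{Previous results}
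The unweighted problem on an interval was studied by Bona, Sun and Zhang \cite{BSZ} for KdV, by Doronin and Larkin \cite{DL} for the Kawahara equation, and by Faminskii and Larkin \cite{FL} for general odd order. The use of smooth increasing weights goes back to Kato \cite{Kato}.

Singular weights arise in the dual Petrov--Galerkin method of Shen \cite{Shen}, whose natural weight is $x/(L-x)$. Well-posedness in that setting is due to Goubet and Shen \cite{GS} for KdV and to Khanal, Wu and Yuan \cite{KWY} for the Kawahara equation.

Capistrano-Filho, Pazoto and Rosier \cite{CPR} treated the weights $x$ and $1/(L-x)$ for KdV. They used them to prove local exact controllability in $L^2_{1/(L-x)}$ with a force acting near $x=L$. The corresponding results for \eqref{kaw} are those of \cite{CG}, the work closest to ours. For boundary control and internal null control of the fifth order equation, see Glass and Guerrero \cite{GG} and Chen \cite{Chen}.

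The proofs in \cite{GS,KWY,CPR,CG} combine Hardy inequalities with a version of the Lax--Milgram theorem. In \cite[Proposition 2.3]{CG}, coercivity leads to the restriction $\beta>-3/80$ on the third order coefficient. We know of no earlier necessary condition on the weight for these problems. For the heat semigroup, sharp ranges of power weights are known; see Lindemulder and Veraar \cite{LV}, Roodenburg \cite{Roo} and the references there. The KdV semigroup on an interval is smoothing \cite{CCST}, but it is not analytic; see \cite[Theorem 2.4]{Liu}.

\subsection{Main results}
The first theorem describes the admissible weights.

\begin{theorem}\label{thmA}
Let $m\ge1$. A weight $w$ is admissible if and only if there are $C\ge1$ and $0\le\theta<2m+3$ such that
\begin{equation}\label{W}
\frac1C\le\frac{w(x)}{w(y)}\le C\left(\frac{x(L-y)}{y(L-x)}\right)^{\theta}
\qquad\text{for almost all pairs }0<y<x<L .
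\end{equation}
In that case $S(t)$ extends from $L^2\cap L^2_w$ to a strongly continuous semigroup on $L^2_w$. In particular, $x^a(L-x)^{-b}$ is admissible if and only if $0\le a<2m+3$ and $0\le b<2m+3$.
\end{theorem}

The threshold is thus $7$ for the Kawahara equation and $5$ for KdV, whatever the length and the coefficients $a_j$. No regularity of $w$ is needed. Most of the range cannot be reached by an energy inequality in the weighted norm: for the Kawahara equation with $w=x^a$, such an inequality fails as soon as $a>2$ (see Section \ref{sec5}).

Sufficiency is deduced from a pointwise bound for the kernel of $S(t)$ on one side of the diagonal. We obtain it from the classical Birkhoff construction of the Green function \cite{Naimark} and the Laplace transform, which was used for KdV in \cite{BSZ}. For necessity we use wave packets, as is customary in ill-posedness proofs (see, e.g., \cite{Akhunov}). We also use the self-improvement of an integral condition, familiar from the weights of Ari\~no and Muckenhoupt \cite{AM}.

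From order five on, the nonlinear equation allows the same weights as the linear one. Consider
\begin{equation}\label{mild}
u(t)=S(t)u_0-\int_0^tS(t-s)(uu_x)(s)\,ds,
\end{equation}
and let $Z=\{u\in C^1([0,L]):u(0)=u(L)=0\}$, with $\|u\|_Z=\|u'\|_{L^\infty}$.

\begin{theorem}\label{thmB}
Let $m\ge2$ and let $w$ be admissible. There is $\gamma\in(0,1)$ such that, for every real $u_0\in L^2_w$ and every $T>0$, equation \eqref{mild} has a unique solution in
\[
X_T=\Big\{u\in C([0,T];L^2_w)\cap C((0,T];Z):\ \sup_{0<t\le T}t^\gamma\|u(t)\|_Z<\infty\Big\}.
\]
The map $u_0\mapsto u\in C([0,T];L^2_w)$ is Lipschitz on bounded sets.

Conversely, let $m\ge2$ and let $w$ be any weight. Suppose that, for some $T,M,\delta>0$, the solutions obtained with the weight $1$ satisfy $\sup_{[0,T]}\|u(t)\|_w\le M\|u_0\|_w$ for all real $u_0\in L^2$ with $\|u_0\|_w\le\delta$. Then $w$ is admissible.
\end{theorem}

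The scaling $u\mapsto \rho^{2m}u(\rho^nt,\rho x)$ preserves the norm of $L^2(\R_+,x^adx)$ when $a=4m-1$. For the Kawahara equation this exponent is also $7$. Theorem \ref{thmB} therefore covers the whole subcritical range $0\le a<7$, and it allows the data $u_0=cx^{-s}$ for all $c\in\R$ and $s<4$.

The last result concerns control. Set
\[
Y=C([0,T];L^2)\cap L^2(0,T;H^2_0(0,L)),\qquad \cF=L^2(0,T;H^{-2}(0,L)),
\]
and let $\cF_\nu$ consist of those $f\in\cF$ that vanish on $(0,T)\times(0,L-\nu)$.

\begin{theorem}\label{thmC}
Let $T>0$, $0<\nu<L$, and let $w$ be admissible for the Kawahara equation.
\begin{itemize}
\item[(i)] If $\operatorname{ess\,inf}\,(L-x)w(x)>0$, there is $\delta>0$ with the following property. For all real $u_0,u_1$ with $\|u_0\|_w,\|u_1\|_w\le\delta$, there is $f\in\cF_\nu$ for which \eqref{kaw} has a solution $u\in Y\cap C([0,T];L^2_w)$ with $u(T)=u_1$.
\item[(ii)] Otherwise, there are arbitrarily small $u_1\in L^2_w$ that are not the value $u(T)$ of any solution $u\in Y$ of \eqref{kaw} with $u_0=0$ and $f\in\cF$.
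\end{itemize}
\end{theorem}

Among the weights $x^a(L-x)^{-b}$, case (i) consists of those with $a=0$ and $1\le b<7$. Its proof uses the linear control theorem of \cite{CG}, which is the case $b=1$. The targets in (i) are already reachable by \cite{CG}. What is new is that the trajectory stays in the smaller space $L^2_w$.

Theorems \ref{thmA}, \ref{thmB} and \ref{thmC} are proved in Sections \ref{sec2}, \ref{sec3} and \ref{sec4}. Section \ref{sec5} contains comments and open problems. Functions are complex valued in the linear theory and real valued in the nonlinear problems.

\section{Odd order KdV equations in weighted spaces}\label{sec2}

\subsection{The linear system}
Let $(Ju)(x)=u(L-x)$. Integration by parts gives $\Re(Au,u)=-\frac12|u^{(m)}(0)|^2$ and $A^*=JAJ$. Hence $A$ and $A^*$ are dissipative, $A$ generates a contraction semigroup, and
\begin{equation}\label{adj}
S(t)^*=JS(t)J.
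\end{equation}
We write $R(\lambda)=(\lambda-A)^{-1}$, $N=2m+3$, $1\wedge z=\min\{1,z\}$ and $z_+=\max\{z,0\}$.

\begin{lemma}\label{green}
There are $\sigma_0,c,C>0$ such that, for $\Re\lambda\ge\sigma_0$ and $k=|\lambda|^{1/n}$, the kernel $G_\lambda$ of $R(\lambda)$ satisfies
\begin{align}
|\partial_xG_\lambda(x,y)|&\le Ck^{2-n},\label{G1}\\
|G_\lambda(x,y)|&\le Ck^{1-n}(1\wedge ky)^{m+1}e^{-ck(x-y)_+}\label{G2}
\end{align}
for all $x,y\in(0,L)$, and
\begin{equation}\label{G3}
|G_\lambda(x,y)|\le Ck^{1-n}(1\wedge ky)^{m+1}\big(1\wedge k(L-x)\big)^{m+1}e^{-ck(x-y)}\qquad\text{for }y<x.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: The characteristic roots.} Let $\Re\lambda>0$ and $\alpha=\frac\pi2-\arg\lambda\in(0,\pi)$. As $k\to\infty$, the roots of $P(\mu)=\lambda$ satisfy, uniformly in $\alpha$,
\[
\mu_l=k(\zeta_l+o(1)),\qquad \zeta_l=i\exp\Big(i\,\frac{2\pi l-\alpha}{n}\Big),\qquad 1\le l\le n.
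\]
For $l\le m$ we have $\Re\zeta_l\le-\sin(\pi/n)$. Since $P(i\R)\subset i\R$, no root lies on the imaginary axis. The number of roots with negative real part is therefore constant for $\Re\lambda>0$. It equals $m$, because $\Re\zeta_l>0$ for $l>m$ when $\lambda$ is real. For $\sigma_0$ large we thus have
\[
\Re\mu_l\le-ck\quad(l\le m),\qquad \Re\mu_l>0\quad(l>m),\qquad |P'(\mu_l)|\ge ck^{n-1},
\]
and the numbers $\mu_l/k$ are uniformly bounded and uniformly separated.

\smallskip
\noindent\textbf{Step 2: The kernel.} Define
\[
E(z)=-\sum_{l\le m}\frac{e^{\mu_lz}}{P'(\mu_l)}\quad(z>0),\qquad
E(z)=\sum_{l>m}\frac{e^{\mu_lz}}{P'(\mu_l)}\quad(z<0).
\]
The sum $\sum_l\mu_l^j/P'(\mu_l)$ equals $0$ for $j\le n-2$ and $(-1)^m$ for $j=n-1$. Hence $E\in W^{n-1,\infty}(\R)$ and $(\lambda-\cA)E=\delta_0$. Moreover $|E^{(j)}(z)|\le C_jk^{j+1-n}e^{-ckz_+}$ for $z\ne0$. We have
\[
G_\lambda(x,y)=E(x-y)+\sum_{l\le m}b_l(y)e^{\mu_lx}+\sum_{l>m}b_l(y)e^{\mu_l(x-L)},
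\]
where $b^-=(b_l)_{l\le m}$ and $b^+=(b_l)_{l>m}$ are determined by the boundary conditions in $x$. After dividing each condition of order $j$ by $k^j$, these read
\[
V_-b^-+B_+b^+=g_0(y),\qquad B_-b^-+V_+b^+=g_L(y).
\]
Here $V_-$ and $V_+$ are the Vandermonde matrices of $(\mu_l/k)_{l\le m}$ and $(\mu_l/k)_{l>m}$, so their inverses are uniformly bounded. Also $|B_+|\le C$ and $|B_-|\le Ce^{-ckL}$. The entries of $g_0$ and $g_L$ are $-k^{-j}E^{(j)}(-y)$ and $-k^{-j}E^{(j)}(L-y)$. For $\sigma_0$ large, elimination gives
\[
|\partial_y^jb^-|\le C_jk^{j+1-n},\qquad |\partial_y^jb^+|\le C_jk^{j+1-n}e^{-ck(L-y)}.
\]
Both $x$ and $L-y$ are at least $(x-y)_+$. Therefore
\begin{equation}\label{Gder}
|\partial_x^{j}\partial_y^{j'}G_\lambda(x,y)|\le Ck^{j+j'+1-n}e^{-ck(x-y)_+}\qquad(x\neq y,\ \ 0\le j,j'\le n).
\end{equation}
This contains \eqref{G1}.

\smallskip
\noindent\textbf{Step 3: Vanishing at the endpoints.} Since $A^*=JAJ$ and $A$ has real coefficients, $G_\lambda(x,y)=G_\lambda(L-y,L-x)$. Thus
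\[
\partial_x^jG_\lambda(L,y)=\partial_y^jG_\lambda(x,0)=0\qquad(0\le j\le m).
\]
As $m+1\le n-1$, we may apply Taylor's formula of order $m+1$ to $G_\lambda(x,\cdot)$ on $[0,y]$. With \eqref{Gder} this gives \eqref{G2}. If $y<x$, then $G_\lambda$ is smooth on $[x,L]\times[0,y]$, and every point $(x',y')$ of this rectangle satisfies $x'-y'\ge x-y$. Taylor's formula in one or both variables, together with \eqref{Gder}, gives \eqref{G3}.
\end{proof}

\begin{proposition}\label{kernel}
For $t\ge0$ there is a function $K_t$ on $\{0<y<x<L\}$ such that
\begin{equation}\label{K}
|K_t(x,y)|\le\frac{Ce^{\sigma_0t}}{x-y}\left(\frac{y(L-x)}{x(L-y)}\right)^{m+1}
\end{equation}
and such that, whenever $u\in L^2$ vanishes on $(y_0,L)$,
\[
(S(t)u)(x)=\int_0^{y_0}K_t(x,y)u(y)\,dy\qquad\text{for a.e. }x>y_0 .
\]
\end{proposition}

\begin{proof}
Put $h=x-y$. For $z>0$,
\[
1\wedge kz\le(1+kh)\Big(1\wedge\frac zh\Big)\le(1+kh)\frac{2z}{z+h}.
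\]
Using this in \eqref{G3} with $z=y$ and $z=L-x$, we get
\[
|G_\lambda(x,y)|\le C\left(\frac{y(L-x)}{x(L-y)}\right)^{m+1}k^{1-n}e^{-ckh/2}.
\]
For $\lambda=\sigma_0+i\tau$ we have $k\ge|\tau|^{1/n}$, so $\int_\R k^{1-n}e^{-ckh/2}d\tau\le C/h$. Hence
\[
K_t(x,y)=\frac1{2\pi}\int_\R e^{(\sigma_0+i\tau)t}G_{\sigma_0+i\tau}(x,y)\,d\tau
\]
satisfies \eqref{K}.

Let $v\in L^2$ be supported in $[x_0,L]$, where $x_0>y_0$. The function $e^{-\sigma_0t}(S(t)u,v)$, extended by zero to $t<0$, is continuous and integrable. Its Fourier transform $(R(\sigma_0+i\tau)u,v)$ is integrable by the bound above. Fourier inversion and Fubini's theorem give the representation.
\end{proof}

We will use the following reduction. Suppose that $w(y)\le Cw(x)$ for almost all pairs $y<x$. Then $\tilde w(x)=\operatorname{ess\,sup}_{(0,x)}w$ is nondecreasing and $\tilde w\le Cw$ a.e., so $\tilde w$ is finite and positive on $(0,L)$. For each rational $r$ we have $w\le\tilde w(r)$ a.e.\ on $(0,r)$. Since $\tilde w$ has only countably many jumps, $w\le\tilde w$ a.e.

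Both \eqref{adm} and \eqref{W} are stable under passage to an equivalent weight. So, once the first inequality in \eqref{W} is known, \emph{we may take $w$ nondecreasing}. For such a weight, if \eqref{W} holds for almost all pairs, then by monotonicity it holds for all pairs.

\subsection{Well-posedness on $L^2_w$: Sufficiency}

\begin{proposition}\label{suff}
If $w$ satisfies \eqref{W} with $\theta<N$, then $\|S(t)u\|_w\le Ce^{\sigma_0t}\|u\|_w$ for $t\ge0$ and $u\in L^2\cap L^2_w$. Moreover, $S(t)$ extends to a strongly continuous semigroup on $L^2_w$.
\end{proposition}

\begin{proof}
Take $w$ nondecreasing and set
\[
s=\log\frac{x}{L-x},\qquad W(s)=w(x),\qquad (Uu)(s)=\Big(\frac{x(L-x)}L\Big)^{1/2}u(x).
\]
The map $U$ is unitary from $L^2$ to $L^2(\R)$, and from $L^2_w$ to $L^2(\R,W\,ds)$. Condition \eqref{W} becomes $W(s)\le Ce^{\theta(s-s')}W(s')$ for $s'<s$. If $s'$ corresponds to $y<x$, then
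\[
\frac{\sqrt{x(L-x)\,y(L-y)}}{L(x-y)}=\frac1{2\sinh((s-s')/2)}.
\]
By Proposition \ref{kernel}, the contraction $B=e^{-\sigma_0t}US(t)U^{-1}$ of $L^2(\R)$ has, on the set $s-s'\ge1$, a kernel bounded by $Ce^{-N(s-s')/2}$.

Let $F\in L^2(\R)$ and $r\in\R$. Splitting $F$ at $r-1$, we obtain
\[
\|BF\|_{L^2(r,\infty)}\le\|F\|_{L^2(r-1,\infty)}+C\int_{-\infty}^{r-1}e^{-N(r-s')/2}|F(s')|\,ds'.
\]
Fix $\vartheta\in(\theta,N)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{tail}
\int_r^\infty|BF|^2ds\le C\int_\R e^{-\vartheta(r-s')_+}|F(s')|^2ds'.
\end{equation}
Integrate \eqref{tail} against the positive measure $dW(r)$, and add $W(-\infty)$ times the inequality $\|BF\|_{L^2(\R)}^2\le\|F\|_{L^2(\R)}^2$. The left side becomes $\int|BF|^2W\,ds$. On the right side we use
\[
W(-\infty)+\int_\R e^{-\vartheta(r-s')_+}dW(r)\le\sum_{j\ge0}e^{-\vartheta j}W(s'+j+1)\le CW(s').
\]
This proves the estimate. Since $L^2\cap L^2_w$ is dense in $L^2_w$, the operators $S(t)$ extend to a semigroup on $L^2_w$.

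The weight is locally bounded, so $C_c^\infty(0,L)$ is dense in $L^2_w$. For $u\in C_c^\infty(0,L)$ we have $S(t)u-u=\int_0^tS(t')Au\,dt'$. Thus $\|S(t)u-u\|_w\le Ct\|Au\|_w$ for $t\le1$, and strong continuity follows.
\end{proof}

\subsection{Well-posedness on $L^2_w$: Necessity}

\begin{proposition}\label{nec}
Every admissible weight satisfies \eqref{W} for some $0\le\theta<N$.
\end{proposition}

\begin{proof}
\textbf{Step 1: The weight is almost increasing.} Write $P(i\xi)=ip(\xi)$, so that $p$ is a real monic polynomial of degree $n$. Fix $h\in(0,L)$ and $\phi\in C_c^\infty(h,L)$. For large $\xi$, put $t_\xi=h/p'(\xi)$ and
\[
z(t,x)=e^{i\xi x+ip(\xi)t}\phi(x+p'(\xi)t),\qquad 0\le t\le t_\xi .
\]
Then $z(t)\in C_c^\infty(0,L)$ and $\|z_t-\cA z\|_{L^2}=O(\xi^{n-2})$, while $t_\xi=O(\xi^{1-n})$. Duhamel's formula gives $\|S(t_\xi)z(0)-z(t_\xi)\|_{L^2}=O(1/\xi)$. In particular,
\[
|S(t_\xi)(e^{i\xi x}\phi)|\to|\phi(\cdot+h)|\quad\text{in }L^2\text{ as }\xi\to\infty.
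\]
Since $S(t)$ is a contraction, this limit holds for every $\phi\in L^2(h,L)$, extended by zero. If also $\phi\in L^2_w$, then \eqref{adm} and Fatou's lemma along a subsequence give
\[
\int_h^L|\phi(x)|^2w(x-h)\,dx\le M^2\int_h^L|\phi(x)|^2w(x)\,dx.
\]
Taking indicators of sets on which $w$ is bounded, we find $w(x-h)\le M^2w(x)$ for a.e.\ $x\in(h,L)$. By Fubini's theorem, the first inequality in \eqref{W} holds. From now on we take $w$ nondecreasing.

\smallskip
\noindent\textbf{Step 2: An integral condition at $x=L$.} Iterating \eqref{adm} gives an exponential bound for $S(t)$ in the norm $\|\cdot\|_w$. By the Laplace transform and Minkowski's inequality, there is $\lambda_0>0$ such that
\begin{equation}\label{res}
\|R(\lambda)g\|_w\le\frac C\lambda\|g\|_w\qquad(\lambda\ge\lambda_0,\ g\in L^2\cap L^2_w).
\end{equation}
For small $\varepsilon,r>0$, let $V(\eta)$ solve
\[
-r^nP(r^{-1}\partial_\eta)V=\varepsilon V
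\]
with the same Cauchy data at $\eta=0$ as $\eta^{m+1}$. As $(\varepsilon,r)\to0$ the equation tends to $V^{(n)}=0$. Since $m+1<n$, it follows that $V\to\eta^{m+1}$ in $C^n([0,2])$. We can thus fix $\varepsilon>0$, and then $0<r_0<\min\{1,L/2\}$, such that for all $r\le r_0$
\[
\|V\|_{C^n([0,2])}\le C,\qquad V(\eta)\ge\tfrac12\eta^{m+1}\ \text{ on }[0,2],\qquad \lambda:=\varepsilon r^{-n}\ge\lambda_0.
\]
Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The function
\[
u(x)=r^{m+1}(\chi V)\Big(\frac{L-x}r\Big)
\]
belongs to $D(A)$. The function $g=(\lambda-A)u$ is supported in $[L-2r,L-r]$ and is bounded by $Cr^{m+1-n}$. Hence $\|g\|_w^2\le Cr^{N-2n}w(L-r)$. On $(L-r,L)$ we have $u\ge\frac12(L-x)^{m+1}$, so \eqref{res} yields
\begin{equation}\label{Bp}
\Phi(r):=\int_0^r\rho^{N-1}w(L-\rho)\,d\rho\le C_1r^Nw(L-r)\qquad(0<r\le r_0),
\end{equation}
where we may take $C_1\ge1$.

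\smallskip
\noindent\textbf{Step 3: Self-improvement.} Inequality \eqref{Bp} says that $\Phi\le C_1r\Phi'$ a.e., so $r^{-1/C_1}\Phi(r)$ is nondecreasing. Monotonicity of $w$ gives $\rho^Nw(L-\rho)\le N\Phi(\rho)$. For $\rho<r\le r_0$ we obtain
\[
\rho^Nw(L-\rho)\le N(\rho/r)^{1/C_1}\Phi(r)\le NC_1(\rho/r)^{1/C_1}r^Nw(L-r).
\]
With $\theta=N-1/C_1$, this is
\begin{equation}\label{right}
w(L-\rho)\le C(r/\rho)^\theta w(L-r)\qquad(0<\rho<r\le r_0).
\end{equation}

\smallskip
\noindent\textbf{Step 4: The left endpoint.} For $u\in L^2\cap L^2_{1/w}$ and $v\in L^2\cap L^2_w$, and for $t\le T$, we have $|(S(t)^*u,v)|\le M\|u\|_{1/w}\|v\|_w$. Taking for $v$ truncations of $w^{-1}S(t)^*u$ gives $\|S(t)^*u\|_{1/w}\le M\|u\|_{1/w}$. By \eqref{adj}, the nondecreasing weight $1/w(L-x)$ is admissible. Apply \eqref{right} to it. After decreasing $r_0$ and increasing $\theta<N$ if necessary,
\begin{equation}\label{left}
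w(r)\le C(r/\rho)^\theta w(\rho)\qquad(0<\rho<r\le r_0).
\end{equation}
On $[r_0,L-r_0]$ the weight lies between two positive constants. Given $y<x$, split $[y,x]$ at those of the points $r_0$, $L-r_0$ that it contains. Then \eqref{right} and \eqref{left} give the second inequality in \eqref{W}.
\end{proof}

Propositions \ref{suff} and \ref{nec} prove Theorem \ref{thmA}. The statement on power weights follows from the formula $w(x)/w(y)=(x/y)^a((L-y)/(L-x))^b$.

\section{Global well-posedness for the nonlinear equation}\label{sec3}
In this section $m\ge2$. Let $w$ be admissible, with exponent $\theta<2m+3$ in \eqref{W}. Choose
\[
\max\Big\{1,\frac{\theta-1}2\Big\}<\kappa<m+1,\qquad \gamma=\frac{\kappa+2}{n}.
\]
Since $m\ge2$, we have $\gamma<(m+3)/(2m+1)\le1$.

\subsection{A smoothing effect}

\begin{proposition}\label{smooth}
For $t>0$ and $g\in L^2$,
\begin{equation}\label{sm1}
\|S(t)g\|_Z\le Ce^{\sigma_0t}\,t^{-\gamma}\int_0^Lx^\kappa|g(x)|\,dx.
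\end{equation}
Consequently $S(t)$ maps $L^2_w$ into $Z$, and
\begin{equation}\label{sm2}
\|S(t)g\|_Z\le Ce^{\sigma_0t}\,t^{-\gamma}\|g\|_w .
\end{equation}
\end{proposition}

\begin{proof}
Since $1\le\kappa\le m+1$, estimate \eqref{G2} gives
\[
\int_0^L|G_\lambda(x,y)|\,dx\le Ck^{-n}(1\wedge ky)^{m+1}(1+ky)\le Ck^{-n}(ky)^\kappa.
\]
Together with \eqref{G1}, this shows that for $\Re\lambda\ge\sigma_0$
\[
\|R(\lambda)^2g\|_Z\le Ck^{2-n}\|R(\lambda)g\|_{L^1}\le C|\lambda|^{\gamma-2}\|x^\kappa g\|_{L^1}.
\]
The right side is integrable on vertical lines, and $R(\lambda)^2g$ is the Laplace transform of $tS(t)g$. Inverting on the line $\Re\lambda=\sigma\ge\sigma_0$, we find that $S(t)g\in Z$ and
\[
t\|S(t)g\|_Z\le Ce^{\sigma t}\sigma^{\gamma-1}\|x^\kappa g\|_{L^1}.
\]
The choice $\sigma=\sigma_0+1/t$ gives \eqref{sm1}.

By \eqref{W}, $w\ge cx^\theta$ a.e. Since $2\kappa-\theta>-1$, the Cauchy--Schwarz inequality gives $\|x^\kappa g\|_{L^1}\le C\|g\|_w$. Now \eqref{sm2} follows by density.
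\end{proof}

By \eqref{sm2} and the semigroup law, the map $(t,g)\mapsto S(t)g$ is continuous from $(0,\infty)\times L^2_w$ to $Z$.

\subsection{Proof of Theorem \ref{thmB}}
Fix $T>0$. Constants below may depend on $T$. For $\tau\le T$, give $X_\tau$ the complete norm $\sup\|u(t)\|_w+\sup t^\gamma\|u(t)\|_Z$.

\smallskip
\noindent(i) \textit{Local solutions.} Propositions \ref{suff} and \ref{smooth} give $\|S(\cdot)u_0\|_{X_\tau}\le C\|u_0\|_w$. For $u,v\in X_\tau$, the product $uv_x$ is continuous from $(0,\tau]$ to $L^2_w$, and
\[
\|(uv_x)(s)\|_w\le\|u(s)\|_w\|v(s)\|_Z\le s^{-\gamma}\|u\|_{X_\tau}\|v\|_{X_\tau}.
\]
Since $\int_0^t(t-s)^{-\gamma}s^{-\gamma}ds=Ct^{1-2\gamma}$, we obtain
\begin{equation}\label{bil}
\Big\|\int_0^tS(t-s)(uv_x)(s)\,ds\Big\|_{X_\tau}\le C\tau^{1-\gamma}\|u\|_{X_\tau}\|v\|_{X_\tau}.
\end{equation}
The required continuity in $t$ follows by dominated convergence after the substitution $s=ts'$.

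The contraction principle now gives a solution in $X_\tau$ whenever $\tau^{1-\gamma}\|u_0\|_w$ is small enough. It satisfies $\|u\|_{X_\tau}\le C\|u_0\|_w$ and depends on $u_0$ in a Lipschitz way. By \eqref{bil}, two solutions in $X_T$ with the same datum agree on a short interval. Restarting at the last time up to which they agree proves uniqueness.

\smallskip
\noindent(ii) \textit{Global bounds.} Let $\|u_0\|_w\le\Lambda$. By (i), there is $t_0>0$, depending only on $\Lambda$, such that $\|u(t_0)\|_{L^2}\le C\|u(t_0)\|_Z\le C_\Lambda$. Suppose that the solution exists up to a time $t_1\in(t_0,T]$. On $[t_0,t_1]$ both $u$ and $uu_x$ are continuous with values in $L^2\cap L^2_w$, so $u$ is a mild solution in $L^2$ there. As $A$ is dissipative and $\int_0^Lu^2u_x\,dx=0$ for $u\in Z$,
\[
\|u(t)\|_{L^2}^2\le\|u(t_0)\|_{L^2}^2-2\int_{t_0}^t(uu_x,u)\,ds=\|u(t_0)\|_{L^2}^2.
\]
The integral in \eqref{sm1} is at most $C\|g\|_{L^2}$. Duhamel's formula from time $t_0$ therefore gives
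\[
\|u(t)\|_Z\le C_\Lambda(t-t_0)^{-\gamma}+C_\Lambda\int_{t_0}^t(t-s)^{-\gamma}\|u(s)\|_Z\,ds.
\]
This inequality is linear. The singular Gronwall lemma \cite[Lemma 7.1.1]{Henry} turns it into $\|u(t)\|_Z\le C_\Lambda(t-t_0)^{-\gamma}$, with a constant independent of $t_1$. We insert this bound in
\[
\|u(t)\|_w\le C\|u(t_0)\|_w+C\int_{t_0}^t\|u(s)\|_Z\|u(s)\|_w\,ds.
\]
Gronwall's lemma gives $\|u(t)\|_w\le C_\Lambda$ on $[0,t_1]$. A number of applications of (i) depending only on $\Lambda$ and $T$ now gives the solution on $[0,T]$ and the Lipschitz estimate.

\smallskip
\noindent(iii) \textit{The converse.} Let $w$ be as in the second part of the theorem, and let $u_0\in L^2\cap L^2_w$ be real. Let $u^\varepsilon$ be the solution with datum $\varepsilon u_0$ for the weight $1$. For small $\varepsilon$, part (i) applies with $\tau=T$, and \eqref{bil} shows that $u^\varepsilon(t)/\varepsilon\to S(t)u_0$ in $L^2$. By assumption, $\|u^\varepsilon(t)/\varepsilon\|_w\le M\|u_0\|_w$. Fatou's lemma gives \eqref{adm} for real $u_0$, and hence for complex $u_0$. \qed

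\section{Exact controllability in weighted spaces}\label{sec4}
In this section $\cA=\partial_x^5-\partial_x^3-\partial_x$, so $p(\xi)=\xi^5+\xi^3-\xi$. Put
\[
(\cD f)(t)=\int_0^tS(t-s)f(s)\,ds.
\]
The usual estimate with the multiplier $(1+x)u$ shows that $u_0\mapsto S(\cdot)u_0$ is bounded from $L^2$ to $Y$. It also shows that $\cD$ extends to a bounded map from $L^1(0,T;L^2)+\cF$ to $Y$. A solution of \eqref{kaw} is a function $u\in Y$ with $u=S(\cdot)u_0+\cD(f-uu_x)$.

We use two results of Capistrano-Filho and Gomes.
\begin{itemize}
\item[(a)] \cite[Proposition 2.5]{CG}. For $u_0\in L^2$, one has $\|S(\cdot)u_0\|_{L^2(0,T;H^2)}\le C\|\sqrt x\,u_0\|_{L^2}$.
\item[(b)] \cite[Theorem 3.1]{CG}. There is a bounded linear map $\Gamma_0:L^2_{1/(L-x)}\to\cF_\nu$ such that $(\cD\Gamma_0u_1)(T)=u_1$ for every $u_1\in L^2_{1/(L-x)}$.
\end{itemize}

\subsection{The linearized system}
Near $x=L$ we build the trajectory by hand, one dyadic interval at a time.

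\begin{proposition}\label{lincontrol}
Let $w$ be admissible, with $w\ge c/(L-x)$ a.e.\ for some $c>0$. There is a bounded linear map $\Gamma:L^2_w\to\cF_\nu$ such that $(\cD\Gamma u_1)(T)=u_1$ for all $u_1\in L^2_w$, and such that $\cD\Gamma$ is bounded from $L^2_w$ to $C([0,T];L^2_w)$.
\end{proposition}

\begin{proof}
Fix $r_0\in(0,1]$ with $2r_0<\nu$ and $r_0^5<T$. For $j\ge0$ set $r_j=2^{-j}r_0$ and
\[
I_j=(L-r_j,L-r_j/2),\qquad I_j'=(L-2r_j,L-r_j/4),\qquad Q_j=(T-r_j^5,T)\times I_j'.
\]
Each point lies in at most three intervals $I_j'$. By \eqref{W}, the values of $w$ on $I_j'$ are comparable, uniformly in $j$. Write $u_1=u^\flat+\sum_j\phi_j$, where $\phi_j=u_1\mathbf 1_{I_j}$ and $u^\flat=u_1\mathbf 1_{(0,L-r_0)}$.

\smallskip
\noindent\textbf{Step 1: The part near $x=L$.} Let $z_j$ solve $z_t=\cA z$ on the whole line, with $z_j(T)=\phi_j$. Its $L^2(\R)$ norm is constant in time. We claim that
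\begin{equation}\label{ks}
\|\partial_x^lz_j\|_{L^2(Q_j)}\le Cr_j^{5/2-l}\|\phi_j\|_{L^2}\qquad(l=0,1,2).
\end{equation}
For the frequencies $|\xi|\le1/r_j$, this follows from Plancherel's theorem in $x$. On $\{|\xi|>1/r_j\}$ the function $p$ is injective and $p'(\xi)\ge\xi^4$. As in \cite{KPV}, we change variables to $p(\xi)$ and use Plancherel's theorem in $t$. For the high frequency part $z_j^\sharp$ and every $x$, this gives
\[
\int_\R|\partial_x^lz_j^\sharp(t,x)|^2dt\le C\int_{|\xi|>1/r_j}\xi^{2l-4}|\hat\phi_j|^2d\xi\le Cr_j^{4-2l}\|\phi_j\|_{L^2}^2.
\]
Integration over $I_j'$ proves \eqref{ks}.

Choose $\chi\in C_c^\infty((-1,1)\times(\frac14,2))$ equal to $1$ on $\{0\}\times[\frac12,1]$, and set
\[
v_j(t,x)=\chi\Big(\frac{T-t}{r_j^5},\frac{L-x}{r_j}\Big)z_j(t,x),\qquad f_j=(\partial_t-\cA)v_j .
\]
Then $v_j(0)=0$ and $v_j(T)=\phi_j$. Moreover $f_j=\sum_{l=0}^4c_{j,l}\,\partial_x^lz_j$, where the $c_{j,l}$ are smooth, vanish outside $Q_j$ for $t<T$, and satisfy $|\partial_x^{d}c_{j,l}|\le Cr_j^{l-5-d}$ for $d\le2$. Let $\varphi\in L^2(0,T;H^2_0)$. Integrating by parts at most twice and using \eqref{ks}, we get
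\begin{align*}
|\langle f_j,\varphi\rangle|
&\le C\sum_{l,l'\le2}r_j^{l+l'-5}\|\partial_x^lz_j\|_{L^2(Q_j)}\|\partial_x^{l'}\varphi\|_{L^2(Q_j)}\\
&\le Cr_j^{-1/2}\|\phi_j\|_{L^2}\sum_{l'\le2}\|(L-x)^{l'-2}\partial_x^{l'}\varphi\|_{L^2(Q_j)}.
\end{align*}
By Hardy's inequality and the bounded overlap, for every finite set $\mathcal J$ of indices,
\[
\Big\|\sum_{j\in\mathcal J}f_j\Big\|_\cF^2\le C\sum_{j\in\mathcal J}r_j^{-1}\|\phi_j\|_{L^2}^2\le C\sum_{j\in\mathcal J}\|\phi_j\|_w^2 .
\]
The last step uses $w\ge c/(L-x)$. Since the values of $w$ on $I_j'$ are comparable, we also have
\[
\sup_{0\le t\le T}\Big\|\sum_{j\in\mathcal J}v_j(t)\Big\|_w^2\le C\sum_{j\in\mathcal J}\|\phi_j\|_w^2 .
\]
The identity $v_j=\cD f_j$ holds when $\phi_j\in C_c^\infty(I_j)$, and in general by density. Thus $f^\sharp=\sum_jf_j$ converges in $\cF_\nu$, and $\cD f^\sharp=\sum_jv_j$ converges in $C([0,T];L^2_w)$. Both norms are at most $C\|u_1\|_w$, and $(\cD f^\sharp)(T)=u_1-u^\flat$.

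\smallskip
\noindent\textbf{Step 2: The remaining part.} Let $y=\cD\Gamma_0u^\flat\in Y$, with $\Gamma_0$ as in (b). Take a smooth function $\psi$ equal to $1$ on $[0,L-r_0]$ and to $0$ on $[L-r_0/2,L]$. The commutator $[\cA,\psi]$ has order four and its coefficients are supported in $(L-\nu,L)$. Hence
\[
f^\flat=\psi\,\Gamma_0u^\flat-[\cA,\psi]y\in\cF_\nu .
\]
Multiplication by $\psi$ preserves $D(A)$. Approximating $\Gamma_0u^\flat$ in $\cF$ by test functions, we therefore get $\cD f^\flat=\psi y$. This function equals $u^\flat$ at time $T$. It belongs to $C([0,T];L^2_w)$, because $w$ is bounded on the support of $\psi$. All the norms involved are at most $C\|u_1\|_w$, so $\Gamma u_1=f^\sharp+f^\flat$ has the required properties.
\end{proof}

\subsection{The nonlinear system}

\begin{proof}[Proof of Theorem \ref{thmC}]
(i) Here $L^2_w\subset L^2$ continuously. Let $Y_w=Y\cap C([0,T];L^2_w)$. By Theorem \ref{thmA}, the map $u_0\mapsto S(\cdot)u_0$ is bounded from $L^2_w$ to $Y_w$, and $\cD$ is bounded from $L^1(0,T;L^2_w)$ to $Y_w$. By Proposition \ref{lincontrol}, $\cD\Gamma$ is bounded from $L^2_w$ to $Y_w$. Since $H^2_0\subset Z$,
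\[
\|uv_x\|_{L^1(0,T;L^2_w)}\le C\|u\|_{Y_w}\|v\|_{Y_w}.
\]
As in \cite{CPR,CG}, consider
\[
\Psi(u)=S(\cdot)u_0-\cD(uu_x)+\cD\Gamma\big(u_1-S(T)u_0+\cD(uu_x)(T)\big).
\]
For $u,v$ in the ball of radius $\rho$ of $Y_w$, we have
\[
\|\Psi(u)\|_{Y_w}\le C(\delta+\rho^2),\qquad \|\Psi(u)-\Psi(v)\|_{Y_w}\le C\rho\|u-v\|_{Y_w}.
\]
With $\rho=1/(2C)$ and $\delta=\rho^2$, the map $\Psi$ is a contraction of this ball. Its fixed point solves \eqref{kaw} with a control in $\cF_\nu$, and $u(T)=u_1$.

(ii) Let $u\in Y$ solve \eqref{kaw} with $u_0=0$ and $f\in\cF$. Since $\|uu_x\|_{H^{-2}}\le C\|u\|_{L^2}^2$, we have $g=f-uu_x\in\cF$. By \eqref{adj} and (a), for every $v\in L^2$,
\[
|(u(T),v)|=\Big|\int_0^T\langle g(s),S(T-s)^*v\rangle\,ds\Big|\le C\|g\|_\cF\|\sqrt{L-x}\,v\|_{L^2}.
\]
Hence $u(T)\in L^2_{1/(L-x)}$. If $\operatorname{ess\,inf}\,(L-x)w=0$, the closed graph theorem shows that $L^2_w$ is not contained in $L^2_{1/(L-x)}$. Take a real function that lies in the first space and not in the second. None of its nonzero multiples can be reached.
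\end{proof}

\section{Further comments and open issues}\label{sec5}
We close with two remarks on the Kawahara case.

\begin{itemize}
\item[i.] \textit{The energy inequality fails for $a>2$.} Let $w=x^a$ with $a>2$. Then no bound $\|S(t)u\|_w\le e^{Ct}\|u\|_w$ can hold for all $t\ge0$ and $u\in L^2$.

Indeed, such a bound implies $\Re\int x^a(\cA\phi)\bar\phi\,dx\le C\int x^a|\phi|^2dx$ for test functions. Replacing $\phi$ by $\phi(x/r)$ and letting $r\to0$, we get
\[
\Re\int_0^\infty x^a\phi^{(5)}\bar\phi\,dx\le0\qquad\text{for all }\phi\in C_c^\infty(0,\infty).
\]
Take $\phi=x^{2-z}\psi(\varepsilon\log x)$, where $0\ne\psi\in C_c^\infty(\R)$, $z=d+i\tau$ and $d=a/2$. Multiplying by $\varepsilon$ and letting $\varepsilon\to0$ gives
\[
0\le\Re\big(z(z^2-1)(z^2-4)\big)=d\big(5\tau^4+(15-10d^2)\tau^2+(d^2-1)(d^2-4)\big).
\]
The right side is negative at $\tau=0$ if $1<d<2$, and at $\tau^2=d^2-\frac32$ if $d\ge2$. This is a contradiction. By \eqref{adj}, the same conclusion holds for $(L-x)^{-b}$ with $b>2$.

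\item[ii.] \textit{Logarithms do not help at the threshold.} Functions in $D(A)$ are $O((L-x)^3)$ near $L$. So $D(A)\subset L^2_w$ for
\[
w(x)=(L-x)^{-7}\Big(\log\frac{2L}{L-x}\Big)^{-2}.
\]
This weight is nevertheless not admissible, since \eqref{W} fails for every $\theta<7$.
\end{itemize}

Theorem \ref{thmB} does not cover KdV. For that equation the linear threshold is $5$, while the scaling exponent is $3$, and one expects the linear and nonlinear classes of weights to differ.

\medskip
\noindent\textbf{Problem $\mathcal A$}: For which admissible weights is the nonlinear KdV equation well posed in $L^2_w$?
\medskip

Theorem \ref{thmC} depends on the class of controls. The negative statement does not rule out forces that are more singular at $x=L$.

\medskip
\noindent\textbf{Problem $\mathcal B$}: Given an admissible weight that is bounded below, which weighted class of internal controls has exactly $L^2_w$ as its reachable space for the linear Kawahara equation?

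\end{document}
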